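\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}

\begin{document}

\title{A correlation inequality for two-sided boundaries of Poisson and empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Poisson process or a uniform empirical distribution function, we prove that events of staying between two boundaries are positively correlated whenever the process has the same conditional mean on each of them. This analogue of the Gaussian correlation inequality holds at every sample size and is strict except in trivial cases.
\end{abstract}

\maketitle

\section{Introduction}

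Let $\xi$ be one of two counting processes on $[0,1]$: a homogeneous Poisson process of intensity $n$, or the scaled empirical CDF $n\hat F_n(t)=\sum_i \one(U_i\le t)$ of $n$ independent uniform variables. The latter is also a Poisson process conditioned to have $n$ jumps. For any $g,h:[0,1]\to\mathbb R$, we call the event
\begin{equation}\label{eq:band}
A=\{\forall t\in[0,1]:\ g(t)<\xi(t)<h(t)\}
\end{equation}
a \emph{band}. Bands are the acceptance regions of the Kolmogorov--Smirnov, Berk--Jones and other sup-type tests. Moscovich and Nadler \cite{MN} showed how to compute the probability of a band for $n\hat F_n$ in $O(n^2\log n)$ operations. Here we ask how different bands depend on each other. Does staying inside one make it more likely that the process stays inside another?

For one-sided boundaries the sign of the correlation follows from monotonicity. In particular, the upper and lower halves of \eqref{eq:band} are negatively correlated \cite{VN}. Two-sided events are not monotone, but for Gaussian processes they are well understood. Following Khatri \cite{Khatri} and \v{S}id\'ak \cite{Sidak}, Royen \cite{Royen} proved that symmetric convex sets are positively correlated. Nakamura and Tsuji \cite{NT} replaced symmetry by equality of barycenters, answering a question of Szarek and Werner \cite{SW}, and found the cases of equality for centered sets. Stronger Gaussian inequalities, including entropic and tilted ones, appear in \cite{MNT,CO}. These theorems do not transfer literally to finite $n$. As Section~\ref{sec:tests} shows, bands symmetric about the mean can be negatively correlated, and convex events with the same barycenter can be disjoint.

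Our main result is that for bands, equality of barycenters suffices at every $n$. Define the \emph{mean path} of a band by $m_A(t)=\E[\xi(t)\mid A]$, and call $A$ \emph{centered} if $m_A(t)=nt$ for all $t$.

\begin{theorem}\label{thm:main}
Let $A_1,\ldots,A_r$ be bands of positive probability with the same mean path. Then
\begin{equation}\label{eq:main}
\pr{A_1\cap\cdots\cap A_r}\ \ge\ \pr{A_1}\cdots\pr{A_r}.
\end{equation}
Equality holds if and only if at most one of the bands has probability less than one.
\end{theorem}

As in Royen's inequality, and unlike in \v{S}id\'ak's, each factor may involve any number of constraints. No regularity of the boundaries is needed. Theorem~\ref{thm:cap} below also removes the assumption on the mean paths, at the cost of replacing each probability by its infimum over exponential tilts, called its capacity.

The closest discrete result that we know is due to Anari and Oveis Gharan \cite[Theorem 1.1]{AO}. Their lower bound has the form of the Poisson case of Theorem~\ref{thm:cap}, but requires real stable generating polynomials. This fails already for the band $\{\xi(1)\le2\}$, because $1+z+z^2/2$ has non-real roots. In the empirical case our constant is also larger than theirs, by the factor $n!e^n/n^n\sim\sqrt{2\pi n}$. It is the constant conjectured by Gurvits for homogeneous stable polynomials, see \cite{GL}.

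The proof creates the missing symmetry by taking $k$ copies of the process and conditioning on their sum. In Section~\ref{sec:pooled} we show that Harris' inequality \cite{Harris} then applies, through a majorization coupling of the kind used for balls in bins \cite{ABKU}. In Section~\ref{sec:single} we let $k\to\infty$. Passing a correlation inequality through many copies is an idea used by Ruozzi \cite{Ruozzi} for Bethe approximations, and conditioning on the sum of two copies underlies \cite{NT}. Section~\ref{sec:tests} applies the result to unbiased goodness-of-fit tests and gives a partial extension to bivariate samples.

\section{Correlation inequality for pooled processes}\label{sec:pooled}

We first reduce to finitely many times, as in \cite{MN}. For integers $i\ge0$ put $t_i^g=\inf\{t:g(t)\ge i\}$ and $t_i^h=\sup\{t:h(t)\le i\}$, whenever these sets are nonempty. Up to a null set, \eqref{eq:band} says that $\xi(t_i^g)>i$ and $\xi(t_i^h)<i$ for all such $i$. Since $\xi<h(1)$ on $A$, a band of positive probability involves only finitely many distinct times.

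Fix a grid $0\le t_0<t_1<\cdots<t_N=1$ containing all the positive times that arise from the bands under study. Let $X=(X_0,\ldots,X_N)$, where $X_j=\xi(t_j)$, and let $P$ be the law of $X$. Each band then has the form
\begin{equation}\label{eq:grid}
A=\{\forall j:\ \ell_j\le X_j\le u_j\},
\end{equation}
and its mean path is linear between grid times.

\begin{definition}
A sequence $\phi:\{0,1,\ldots\}\to[0,\infty)$ is \emph{log-concave} if its support is an interval and $\phi(i)^2\ge\phi(i-1)\phi(i+1)$ for $i\ge1$. A \emph{weight} is a function $f(x)=\prod_{j=0}^N\phi_j(x_j)$ with every $\phi_j$ log-concave.
\end{definition}

Indicators of bands are weights, and so are products of weights. A weight grows at most exponentially, so all expectations below are finite.

Let $X^1,\ldots,X^k$ be independent copies of $X$. Write $S=\sum_iX^i$, and let $L$ be the list $X_0^1,\ldots,X_0^k$ sorted in decreasing order. The list $L$ is trivial when $t_0=0$, and is needed only for the case of equality.

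\begin{lemma}\label{lem:pooled}
Let $f,f'$ be weights, $F=\prod_if(X^i)$ and $F'=\prod_if'(X^i)$. If $\mathcal E$ is an event of positive probability that specifies the values of $S$ and $L$, then
\[
\E[FF'\mid\mathcal E]\ \ge\ \E[F\mid\mathcal E]\ \E[F'\mid\mathcal E].
\]
\end{lemma}

\begin{proof}
Pool the jumps of the $k$ processes, list them in order of time, and label each by the process it came from. The labels are independent of the pooled jump times, and hence of $S$. In the Poisson case they are read from an i.i.d.\ uniform sequence. In the empirical case they are a uniformly random arrangement of $n$ copies of each label.

Let $y(\tau)$ be the vector of label counts among the first $\tau$ jumps, sorted in decreasing order. Given $S=s$, we have $L=y(s_0)$ and
\begin{equation}\label{eq:F}
F=\prod_{j=0}^N\prod_{i=1}^k\phi_j\bigl(y_i(s_j)\bigr).
\end{equation}
The sequence $y(\tau)$ is a Markov chain. It chooses a coordinate $i$, adds one to it, and sorts. The probability of choosing $i$ is $1/k$ in the Poisson case and $(n-y_i)/(kn-\tau)$ in the empirical case. With $Y_a=y_1+\cdots+y_a$, the probability of choosing some $i\le a$ is therefore
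\[
p_{\tau,a}(Y_a)=\frac ak\qquad\text{or}\qquad p_{\tau,a}(Y_a)=\frac{an-Y_a}{kn-\tau}.
\]
In both cases it depends on the state only through $Y_a$.

On $\mathcal E$, run the chain from the given state at step $s_0$ using independent uniform variables $R_\tau$, choosing the smallest $i$ with $R_\tau\le p_{\tau,i}(Y_i)$. Before sorting, the new partial sums are
\begin{equation}\label{eq:step}
Y_a+\one\bigl(R_\tau\le p_{\tau,a}(Y_a)\bigr).
\end{equation}
For sorted vectors with equal totals, write $y\preceq z$ if their partial sums satisfy $Y_a\le Z_a$ for all $a$. We claim that if $y\preceq z$, and $y$ is updated with a value of $R_\tau$ at least as large as that used for $z$, then the successors satisfy $y^+\preceq z^+$.

The sums \eqref{eq:step} are correctly ordered. Indeed, if $Y_a=Z_a$ the two thresholds coincide, and otherwise $Y_a+1\le Z_a$. Sorting can only increase partial sums. So if $i$ is the coordinate chosen for $y$, then
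\[
Z_a^+\ge Y_a+\one(i\le a),\qquad 0\le a\le k.
\]
Let $i_0$ be the first index with $y_{i_0}=y_i$. Then $Y_a^+=Y_a+\one(i_0\le a)$, so only $i_0\le a<i$ remains to be checked. On $\{i_0-1,\ldots,i\}$ the sequence $Y_a$ is affine and $Z_a^+$ is concave. The difference $Z_a^+-Y_a$ is thus concave, nonnegative at $i_0-1$, and at least one at $i$. It is therefore a positive integer in between, which proves the claim.

By induction, every $y(\tau)$ is non-increasing in the variables $R$ with respect to $\preceq$. Next, if $y\preceq z$, then up to order $y$ is obtained from $z$ by moves $(a,b)\mapsto(a-1,b+1)$ with $a\ge b+2$ (Muirhead's lemma, see \cite{MOA}). Log-concavity gives $\phi(a-1)\phi(b+1)\ge\phi(a)\phi(b)$ for such a move. By \eqref{eq:F}, both $F$ and $F'$ are bounded non-decreasing functions of the independent variables $R_\tau$. Harris' inequality states that such functions have nonnegative covariance.
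\end{proof}

\section{Correlation inequality for a single process}\label{sec:single}

\begin{definition}
The \emph{capacity} of a weight $f$ at $m\in\mathbb R^{N+1}$ is
\[
C_m(f)=\inf_{\theta\in\mathbb R^{N+1}}\E\bigl[f(X)e^{\theta\cdot(X-m)}\bigr].
\]
For a band $A$ we write $C_m(A)=C_m(\one_A)$, and we omit $m$ when $m=\E X$.
\end{definition}

Taking $\theta=0$ and using Jensen's inequality, we get
\begin{equation}\label{eq:jensen}
C_m(A)\le\pr A,\qquad\text{with equality if } m=\E[X\mid A].
\end{equation}
Also $C_m(1)\le 1$, and this is strict unless $m=\E X$, as the gradient at $\theta=0$ shows.

We use the standard entropy description of capacity. Call a probability distribution $\mu$ \emph{admissible} for $f$ if its support is finite and $fP>0$ on it. For such $\mu$ let
\[
J_f(\mu)=\sum_x\mu(x)\log\frac{f(x)P(x)}{\mu(x)}.
\]

\begin{lemma}\label{lem:dual}
$\log C_m(f)$ is the supremum of $J_f(\mu)$ over admissible $\mu$ with mean $m$, where $\sup\emptyset=-\infty$.
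\end{lemma}

\begin{proof}
We prove this for every $f\ge0$ of at most exponential growth, by induction on the dimension of the convex hull $K$ of the support of $fP$. The case $K=\emptyset$ is trivial. Denote the supremum by $H(m)$. It is concave, and finite exactly on $K$. By the Gibbs variational principle,
\[
\sup_m\,\{H(m)+\theta\cdot m\}=\log\E[f(X)e^{\theta\cdot X}].
\]
Thus $\log C_m(f)$ is the concave biconjugate of $H$. It is at least $H(m)$, with equality on the relative interior of $K$ \cite[Theorems 7.4 and 12.2]{Rock}.

For any other $m$, there is a vector $v$ with $v\cdot(x-m)\le0$ on $K$ and strict inequality somewhere. Replace $\theta$ by $\theta+\lambda v$ and let $\lambda\to\infty$. This bounds $C_m(f)$ by the capacity of the restriction of $f$ to the hyperplane $v\cdot(x-m)=0$. The dimension has dropped, so that capacity is at most $e^{H(m)}$.
\end{proof}

Let $P_0$ be the law of $X_0$, and let $D$ denote relative entropy. The next lemma is the limit of Lemma~\ref{lem:pooled} as $k\to\infty$.

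\begin{lemma}\label{lem:entropy}
Let $\mu,\mu'$ be admissible for weights $f,f'$. Suppose that they have the same mean $m$ and give the coordinate $x_0$ the same law $\nu$. Then
\[
\log C_m(ff')\ \ge\ J_f(\mu)+J_{f'}(\mu')+\max\{-\log C_m(1),\ D(\nu\|P_0)\}.
\]
\end{lemma}

\begin{proof}
Assume first that $\mu$ and $\mu'$ are rational, and let $k$ run over the multiples of a common denominator. Let $\mathcal E$ be the event that $S=km$ and $L$ has empirical law $\nu$. It occurs whenever $X^1,\ldots,X^k$ have empirical law $\mu$. By Stirling's formula,
\[
\E[F\one_{\mathcal E}]\ \ge\ k!\prod_x\frac{(f(x)P(x))^{k\mu(x)}}{(k\mu(x))!}=e^{kJ_f(\mu)+o(k)},
\]
and likewise for $F'$ and $\mu'$. In the other direction, $S=km$ on $\mathcal E$, so for all $\theta,\theta'$,
\[
\E[FF'\one_{\mathcal E}]\le\bigl(\E[ff'e^{\theta\cdot(X-m)}]\bigr)^k,
\qquad
\pr{\mathcal E}\le\bigl(\E e^{\theta'\cdot(X-m)}\bigr)^k.
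\]
The constraint on $L$ also gives
\[
\pr{\mathcal E}\le k!\prod_i\frac{P_0(i)^{k\nu(i)}}{(k\nu(i))!}\le e^{-kD(\nu\|P_0)}.
\]
Lemma~\ref{lem:pooled} says that $\E[FF'\one_{\mathcal E}]\pr{\mathcal E}\ge\E[F\one_{\mathcal E}]\,\E[F'\one_{\mathcal E}]$. Taking logarithms, dividing by $k$ and letting $k\to\infty$, we obtain
\begin{equation}\label{eq:theta}
\log\E[ff'e^{\theta\cdot(X-m)}]\ge J_f(\mu)+J_{f'}(\mu')+\max\{-\log\E e^{\theta'\cdot(X-m)},\,D(\nu\|P_0)\}.
\end{equation}

Now consider all pairs $(\mu,\mu')$ supported in two given finite sets, with equal means and equal laws of $x_0$. They form a polytope defined by constraints with integer coefficients, so rational pairs are dense in it. For fixed $\theta,\theta'$, both sides of \eqref{eq:theta} are continuous in the pair. Hence \eqref{eq:theta} holds without rationality, and it remains to optimize over $\theta$ and $\theta'$.
\end{proof}

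\begin{theorem}\label{thm:cap}
For all weights $f,f'$ and all $m$,
\[
C_m(ff')\,C_m(1)\ \ge\ C_m(f)\,C_m(f').
\]
In particular, any bands $A_1,\ldots,A_r$ of positive probability satisfy
\begin{equation}\label{eq:general}
\pr{A_1\cap\cdots\cap A_r}\ \ge\ C(A_1\cap\cdots\cap A_r)\ \ge\ C(A_1)\cdots C(A_r).
\end{equation}
\end{theorem}

\begin{proof}
Adding the time $0$ to the grid, with mean zero, changes no capacity. So we may take $t_0=0$, and then the condition on $\nu$ in Lemma~\ref{lem:entropy} is vacuous. Take the supremum over $\mu$ and $\mu'$ and apply Lemma~\ref{lem:dual}. Eq.~\eqref{eq:general} follows by induction, since $C(1)=1$.
\end{proof}

If the bands have a common mean vector $m$, then Theorem~\ref{thm:cap} and \eqref{eq:jensen} give
\begin{equation}\label{eq:gain}
\pr{A_1\cap\cdots\cap A_r}\ \ge\ C_m(1)^{1-r}\,\pr{A_1}\cdots\pr{A_r}.
\end{equation}
This proves inequality \eqref{eq:main}.

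\subsection{The case of equality}

If at most one band has probability less than one, equality in \eqref{eq:main} is clear. If $r\ge2$ and the bands are not centered, then $C_m(1)<1$ and \eqref{eq:gain} gives strict inequality. For centered bands we use the fact that each of them makes two early jumps less likely. Choose the grid so that all constraints occur at the times $0<t_1<\cdots<t_N$.

\begin{lemma}\label{lem:var}
If $A$ is centered and $0<\pr A<1$, then $\E\bigl[\binom{X_1}2\mid A\bigr]<\E\binom{X_1}2$.
\end{lemma}

\begin{proof}
Let $j$ be the first index whose constraint in \eqref{eq:grid} fails with positive probability, and put $\psi(y)=\pr{A\mid X_j=y}$. The backward Chapman--Kolmogorov equations build $\psi$ by alternating restrictions to intervals with transitions. In the Poisson case a transition is a convolution with a log-concave sequence, and so preserves log-concavity. In the empirical case, as a function of the number $w$ of remaining points, it has the form
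\[
\phi\mapsto\sum_z\binom wz\rho^z(1-\rho)^{w-z}\phi(z).
\]
This also preserves log-concavity, by Walkup's theorem that the binomial convolution of log-concave sequences is log-concave \cite{Walkup}. Hence $\psi$ is log-concave.

The function $\psi$ has finite support, has mean $\pr A$, and vanishes at some possible value of $X_j$. So $\{\psi>\pr A\}$ is a nonempty integer interval $[a,b]$, and
\[
\E\bigl[(\psi(X_j)-\pr A)\,(X_j-a+\tfrac12)(X_j-b-\tfrac12)\bigr]<0.
\]
As $A$ is centered, $\psi(X_j)-\pr A$ is orthogonal to $1$ and $X_j$. It follows that $\E[\binom{X_j}2\mid A]<\E\binom{X_j}2$. Finally, $A$ is almost surely determined by $X_j,\ldots,X_N$, and given these, $X_1$ is $\mathrm{Binomial}(X_j,t_1/t_j)$. Passing from $X_j$ to $X_1$ thus multiplies both sides by $(t_1/t_j)^2$.
\end{proof}

Let $A,A'$ be centered bands with probabilities in $(0,1)$. Put
\[
\beta=\E\tbinom{X_1}2,\qquad
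\kappa=\E\bigl[\tbinom{X_1}2\mid A\bigr]/\beta,\qquad
\kappa'=\E\bigl[\tbinom{X_1}2\mid A'\bigr]/\beta.
\]
By Lemma~\ref{lem:var}, $\beta>0$ and $\kappa,\kappa'\in[0,1)$. Set $t_0=\sigma t_1$ for a small $\sigma>0$. Under $P$, given the other coordinates, $X_0$ is $\mathrm{Binomial}(X_1,\sigma)$. We perturb this conditional law.

For $\gamma\in[0,1]$, let $T_{\gamma,y}$ be the law on $\{0,1,2\}$ with mean $y\sigma$ and mass $\gamma\binom y2\sigma^2$ at $2$. With $\eta(x)=x\log x-x+1$, for each fixed integer $y\ge0$,
\begin{equation}\label{eq:expand}
D\bigl(T_{\gamma,y}\,\|\,\mathrm{Binomial}(y,\sigma)\bigr)=\tbinom y2\,\eta(\gamma)\,\sigma^2+O(\sigma^3).
\end{equation}
Indeed, for $y\le1$ the two laws agree. For $y\ge2$, write $D(p\|q)=\sum_iq_i\eta(p_i/q_i)$. The ratios $p_i/q_i$ at $i=0,1,2$ are $1+O(\sigma^2)$, $1+O(\sigma)$ and $\gamma(1+O(\sigma))$. Moreover $\eta$ vanishes to second order at $1$, $q_1=O(\sigma)$, and $\sum_{i\ge3}q_i=O(\sigma^3)$.

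Define $\mu$ by drawing $(X_1,\ldots,X_N)$ conditionally on $A$ and then drawing $X_0$ from $T_{\kappa',X_1}$. Define $\mu'$ in the same way from $A'$ and $T_{\kappa,X_1}$. Since $X$ is bounded on a band, both are admissible for small $\sigma$. Both have mean $\E X$, and both give $X_0=2$ the probability $\kappa\kappa'\beta\sigma^2$. They therefore give $X_0$ the same law $\nu$. By the chain rule and \eqref{eq:expand},
\begin{align*}
J_{\one_A}(\mu)&=\log\pr A-\beta\kappa\,\eta(\kappa')\,\sigma^2+O(\sigma^3),\\
J_{\one_{A'}}(\mu')&=\log\pr{A'}-\beta\kappa'\eta(\kappa)\,\sigma^2+O(\sigma^3).
\end{align*}
Since $P_0(2)=\beta\sigma^2+O(\sigma^3)$, the same expansion gives $D(\nu\|P_0)=\beta\,\eta(\kappa\kappa')\,\sigma^2+O(\sigma^3)$. Now
\[
\eta(\kappa\kappa')-\kappa\,\eta(\kappa')-\kappa'\eta(\kappa)=(1-\kappa)(1-\kappa'),
\]
so Lemma~\ref{lem:entropy} yields
\[
\log\frac{C(A\cap A')}{\pr A\pr{A'}}\ \ge\ \beta(1-\kappa)(1-\kappa')\,\sigma^2+O(\sigma^3).
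\]
The right side is positive for small $\sigma$. Any further centered bands can be included by Theorem~\ref{thm:cap}. This completes the proof of Theorem~\ref{thm:main}.

\section{Combining goodness-of-fit tests}\label{sec:tests}

From now on $\xi=n\hat F_n$ and $t_0=0$. A band $A$ defines a test of uniformity that accepts on $A$. The test is \emph{unbiased} if no continuous distribution function $G$ on $[0,1]$ gives a larger acceptance probability than the uniform one.

The next lemma identifies centering with unbiasedness. We claim no novelty for its convexity argument: Frey used such an argument to optimize bands \cite{Frey08}, and also constructed unbiased goodness-of-fit tests \cite{Frey09}.

\begin{lemma}\label{lem:unbiased}
A band of positive probability is centered if and only if its test is unbiased.
\end{lemma}

\begin{proof}
We may take $0\le\ell_j\le u_j\le n$. Under $G$ the acceptance probability is $p(G(t_1),\ldots,G(t_{N-1}))$, where
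\begin{equation}\label{eq:p}
p(s)=\pr{\forall j:\ U_{(\ell_j)}\le s_j<U_{(u_j+1)}},
\end{equation}
with $U_{(0)}=-\infty$ and $U_{(n+1)}=\infty$. This is proportional to the volume of a section of a convex set, so $p$ is log-concave by the Brunn--Minkowski inequality. The test is therefore unbiased exactly when the gradient of $\log p$ vanishes at $(t_1,\ldots,t_{N-1})$. Differentiating the multinomial probabilities at that point gives
\[
\partial_j\log p=\frac{m_A(t_j)-m_A(t_{j-1})}{t_j-t_{j-1}}-\frac{m_A(t_{j+1})-m_A(t_j)}{t_{j+1}-t_j}.
\]
These all vanish exactly when $m_A$ is linear, that is, when $m_A(t)=nt$.
\end{proof}

Suppose that unbiased band tests of sizes $\alpha_1,\ldots,\alpha_r\in(0,1)$, with $r\ge2$, are applied to the same sample. By Theorem~\ref{thm:main}, the null probability that at least one rejects is strictly less than $1-\prod_i(1-\alpha_i)$.

Such tests are plentiful. Choose any finite list of integer intervals $[\ell_j,u_j]\subseteq[1,n-1]$ and a maximizer $s^*$ of \eqref{eq:p}. The band $\{\forall j:\ell_j\le\xi(s_j^*)\le u_j\}$ is unbiased, because an alternative only replaces $s_j^*$ by $G(s_j^*)$. We call a band with a single constraint $\ell\le\xi(t)\le u$ a \emph{window}. For $1\le\ell\le u\le n-1$, differentiation shows that it is centered exactly when $t/(1-t)$ is the geometric mean of the numbers $i/(n-i)$, $\ell\le i\le u$.

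Classical tests need not be unbiased \cite{Massey}, and for them our bound is \eqref{eq:general}. The convex function whose infimum is $C(A)$ can be evaluated by the recursion of \cite{MN}, after multiplying the entry for count $i$ at time $t_j$ by $e^{\theta_j(i-nt_j)}$.

Centering cannot be replaced by symmetry of the boundaries. For $n\ge2$, consider the two windows $\{|\xi(t)-nt|<1\}$ at $t=1/(2n)$ and $t=1-1/(2n)$. They say that the first and the last interval of length $1/(2n)$, respectively, hold at most one point. Given $i$ points in the first interval, the probability of the second window is non-decreasing in $i$, and is smaller at $i=0$ than at $i=n$. So these windows have strictly negative correlation.

\subsection{Bivariate samples}

Let $(U_i,V_i)$, $1\le i\le n$, be i.i.d.\ pairs with uniform marginals and arbitrary dependence. Let $\xi$ and $\zeta$ be the scaled empirical CDFs of the two coordinates.

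\begin{theorem}\label{thm:bivariate}
Let $A$ be a band of positive probability for $\xi$. Let $W_1,\ldots,W_r$ be centered windows for $\zeta$ at times $0<s_1<\cdots<s_r<1$. Then
\[
\pr{A\cap W_1\cap\cdots\cap W_r}\ \ge\ C(A)\prod_j\pr{W_j},
\]
where $C(A)=\pr A$ if $A$ is centered.
\end{theorem}

\begin{proof}
We use three properties of the homogeneous polynomials called Lorentzian by Br\"and\'en and Huh \cite{BH}.
\begin{enumerate}
\item $\sum_i\binom ni\psi(i)x^iy^{n-i}$ is Lorentzian if and only if $\psi$ is log-concave \cite[Example 2.26]{BH}.
\item The class is closed under substituting nonnegative linear forms for the variables \cite[Theorem 2.10]{BH}.
\item It is closed under deleting all monomials whose exponent of $z_1$ lies outside an interval $[\ell,u]$. This follows from the symbol criterion \cite[Theorem 3.2]{BH}. The symbol of this operator is $\sum_{i=\ell}^u\binom niz_1^iw_1^{n-i}\prod_{j>1}(z_j+w_j)^n$, which is Lorentzian as a product of Lorentzian polynomials.
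\end{enumerate}

The polynomial $q_A(x)=\E[\one_A\prod_jx_j^{X_j-X_{j-1}}]$ is Lorentzian. To see this, start from $y_N^n$. For $j=N,\ldots,2$, substitute $y_j=(t_{j-1}y_{j-1}+(t_j-t_{j-1})x_j)/t_j$ and restrict the exponent of $y_{j-1}$ to $[\ell_{j-1},u_{j-1}]$. Finally set $y_1=x_1$.

The times $s_j$ cut $[0,1]$ into cells with lengths $\pi_j$, containing $M_j$ of the $V_i$. Let $K_{ij}$ be the probability that $V_1$ falls in cell $j$ given $U_1\in(t_{i-1},t_i]$. Then
\[
q(z):=\E\Bigl[\one_A\prod_jz_j^{M_j}\Bigr]=q_A(Kz)
\]
is Lorentzian. Write $\capa(q)=\inf_{z>0}q(z)/\prod_jz_j^{n\pi_j}$. By the definition of $C(A)$ and the AM--GM inequality,
\[
q(z)\ \ge\ C(A)\prod_i(Kz)_i^{n(t_i-t_{i-1})}\ \ge\ C(A)\prod_jz_j^{n\pi_j}.
\]
Hence $\capa(q)\ge C(A)$.

Let $\tilde q$ be obtained from $q$ by restricting the exponent of $z_1$ to the interval of $W_1$. Fix positive values of the other variables. Properties 1 and 2 show that $q(z)=\E[\psi(\zeta(s_1))z_1^{\zeta(s_1)}]$ for a log-concave $\psi$. Theorem~\ref{thm:cap}, applied to the weights $\psi(\zeta(s_1))$ and $\one_{W_1}$, gives
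\[
\inf_{z_1>0}\frac{\tilde q(z)}{z_1^{ns_1}}\ \ge\ \pr{W_1}\inf_{z_1>0}\frac{q(z)}{z_1^{ns_1}}.
\]
Thus $\capa(\tilde q)\ge\pr{W_1}\capa(q)$.

Now set $z_1=z_2$ and merge the first two cells. The polynomial stays Lorentzian, its capacity does not decrease, and the exponent of its first variable is $\zeta(s_2)$. Repeat with $W_2,\ldots,W_r$. The final polynomial is $\pr{A\cap W_1\cap\cdots\cap W_r}z^n$, whose capacity is its coefficient.
\end{proof}

There is no such bound for three coordinates. Take $n=2$, and let each observation fall in one of four equally likely classes. For $a=1,2,3$, let coordinate $a$ be uniform on $[0,\frac12]$ in classes $1$ and $a+1$, and uniform on $(\frac12,1]$ otherwise. Let $W_a$ be the centered window saying that exactly one observation has coordinate $a$ at most $\frac12$. Each $W_a$ has probability $\frac12$. On $W_1\cap W_2$ the vector of class counts is $(1,0,0,1)$ or $(0,1,1,0)$, so $W_3$ fails. In particular, $W_1\cap W_2$ and $W_3$ are disjoint, although both are defined by linear constraints on the counts and have the same barycenter.

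Finally, we leave open whether the windows in Theorem~\ref{thm:bivariate} can be replaced by an arbitrary centered band for $\zeta$.

\section{References}
\renewcommand{\bibsection}{}
\end{document}
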